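# Compounding Imitation Errors: The Frequentist Regret of Distilled Thompson Sampling in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilled Thompson sampling deploys a policy that imitates Thompson sampling, and updates the posterior on the imitator's data. Its imitation errors are known to add up in Bayes regret bounds, and have been conjectured to compound at a fixed parameter. We determine how much they can compound in linear-Gaussian bandits on a polytope in fixed dimension $d\ge2$, with a standard normal prior and updates in every period. Suppose the KL error on every history is at most a nonincreasing sequence $\varepsilon_t\le1$ of order at least $(\log t)/t$. We give a formula for the worst regret of such an imitator at a fixed parameter. Up to subpolynomial factors, it is an upper bound on every polytope and is attained on the cube. In particular, total error $m$ can cost regret $\min\{T,m^{(d+1)/2}\}$. Errors of order $t^{-\gamma}$ can cause linear regret when $\gamma<\frac{d-1}{d+1}$ and cannot when $\gamma>\frac{d-1}{d+1}$, on an instance where Thompson sampling itself has polylogarithmic regret. For $d\ge3$, the same threshold holds in a contextual bandit with two actions. The imitators in our lower bounds are adversarial and tailored to the true parameter.

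## 1 Introduction

Thompson sampling draws a parameter from the posterior and plays the best action for that draw. When this is too slow to do online, Namkoong, Daulton and Bakshy [10] propose to deploy a cheaper policy trained to imitate it. The teacher then learns from data that the imitator collects, so an error made now changes the policy to be imitated later.

They show that this feedback is mild on average over the prior. If the KL error in period $t$ is $\varepsilon_t$, the standard Bayes regret bound for Gaussian processes grows by $\tilde O(\sum_t\sqrt{\varepsilon_t})$. They leave two questions about a fixed parameter [10, Section 5.1]. They conjecture that each error can then compound linearly, giving a quadratic dependence on the horizon $T$. They also ask which problem structures rule this out uniformly over the parameter. We address both questions for Gaussian processes with a linear kernel.

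**Example 1 (Choosing intensities).** A platform chooses the intensities $a\in[0,1]^d$ of $d$ interventions, and observes $\langle\theta,a\rangle$ plus standard normal noise. Its prior is $N(0,I)$. The true parameter is $\theta^\dagger=(1,-1,\dots,-1)$, so only the first intervention helps. ⋄

**Methodology.** Our imitator occasionally plays a *probe*, an action chosen in response to the noise in earlier probes. All rewards are genuine and the posterior is exact. Even so, $n$ probes can reduce the posterior probability that any intervention helps to about $n^{-(d-1)/2}$. Once this probability is below the error tolerance, the imitator can ignore the teacher's remaining exploration. We then use a martingale argument to show that no imitator does substantially more damage.

**Theoretical contributions.** Let the errors be bounded on every history by a nonincreasing sequence $\varepsilon_t\le 1$ of order at least $(\log t)/t$, and define

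$$
E_t=1+\sum_{s\le t}\varepsilon_s,\qquad
\phi_t=\min_{s\le t}\ \varepsilon_sE_s^{(d-1)/2},\qquad
\Phi_T=\sum_{t\le T}\phi_t. \tag{1}
$$

In Example 1, the worst regret of an imitator is $\Phi_T\,T^{o(1)}$. On any fixed polytope, regret is $\tilde O(\sqrt T+\Phi_T)$ uniformly over bounded parameters (Theorems 1 and 2). This has two consequences.

- The additive guarantee of [10] has no frequentist counterpart for any $d\ge2$. For $\varepsilon_t=t^{-\gamma}$ with $0<\gamma<\frac{d-1}{d+1}$, regret in Example 1 can be linear. Yet $\sum_t\sqrt{\varepsilon_t}=O(T^{1-\gamma/2})$, and Thompson sampling has polylogarithmic regret.
- In terms of the average error $\bar\varepsilon=T^{-1}\sum_{t\le T}\varepsilon_t$, the best linear bound in Example 1 is $\bar\varepsilon\,T^{2d/(d+1)+o(1)}$. The conjectured quadratic dependence is thus the limit as $d\to\infty$.

**Practical implications.** On a polytope, the imitator's action can be randomly rounded to a vertex without changing its expected reward. This removes the compounding, uniformly over bounded parameters (Corollary 2). With continuous contexts, a finite action set is not enough: for $d\ge3$, the threshold $\frac{d-1}{d+1}$ reappears with two actions (Theorem 3).

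## 2 Related work

Quadratic compounding is a classical concern in imitation learning [13]. For approximate Thompson sampling, Namkoong et al. [10] and Qin et al. [12] give additive bounds on Bayes regret, in KL divergence and Hellinger distance respectively.

The closest frequentist results concern errors that do not vanish. Phan et al. [11] show that a constant $\alpha$-divergence error can cause linear regret, including by suppressing exploration that the teacher considers unlikely to pay off. We use the same suppression idea. Huang et al. [5] give related negative results for linear bandits, and positive results for variance-inflated sampling when two $\alpha$-divergences are bounded. In these negative examples the total error is itself linear in $T$, so they do not exhibit compounding. Simchowitz et al. [14] prove that the sensitivity of Thompson sampling to a misspecified prior is quadratic in the horizon, using a specially constructed prior with many arms. Our lower bounds fix the dimension, the prior and the parameter, and let the errors vanish.

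Frequentist analyses of linear Thompson sampling usually inflate the posterior [3]. Without inflation, the algorithm can fail for a time exponential in $d$ [4], though it succeeds on smooth, strongly convex action sets [2]. Our teacher uses the exact posterior.

Our probes adapt the example of Lai and Robbins [7] and Lai and Wei [8], in which an adaptive design makes least squares inconsistent. See [6, 9] for later lower bounds on adaptive regression. We run $d-1$ such designs within an imitation budget and track the exponent of the posterior tail. Our upper bound builds on the method of mixtures [1] and the optimism argument of Agrawal and Goyal [3].

## 3 Imitating Thompson sampling at a fixed parameter

Let $d\ge2$, and let $\mathcal A\subset\mathbb R^d$ be a polytope with vertex set $\mathcal V$. In period $t$, the agent draws $A_t$ from a distribution $\pi_t$ that depends on the history $H_t$. It observes $R_t=\langle\theta,A_t\rangle+\xi_t$, with i.i.d. noise $\xi_t\sim N(0,1)$. Under the prior $N(0,I)$, the posterior is $N(\mu_t,V_t^{-1})$, where

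$$
V_t=I+\sum_{s<t}A_sA_s^\top,\qquad \mu_t=V_t^{-1}\sum_{s<t}A_sR_s .
$$

The teacher $\bar\pi_t$ is the law of $\bar A_t=\arg\max_{a\in\mathcal A}\langle\tilde\theta,a\rangle$ for a posterior draw $\tilde\theta$. This maximizer is almost surely a unique vertex. For $\mathcal A=[0,1]^d$, this is the Gaussian process model of [10] with a linear kernel, one context and batch size one. We study

$$
\mathrm{Regret}(T,\pi,\theta)=\sum_{t\le T}\mathbb E_\theta\Big[\max_{a\in\mathcal A}\langle\theta,a-A_t\rangle\Big].
$$

Fix a constant $\iota\in(0,1]$. A *schedule* is a nonincreasing sequence satisfying

$$
\iota\,\frac{1+\log t}{t}\le\varepsilon_t\le1 .
$$

Raising a smaller sequence to this floor adds only $O(\log^2T)$ to its sum. A policy $\pi$ is an *$\varepsilon$-imitator* if

$$
D_{\rm kl}(\bar\pi_t\,\|\,\pi_t)\le\varepsilon_t\quad\text{for every }t\text{ and every history}. \tag{2}
$$

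The divergence has the same direction as the imitation loss of [10]. On-policy Thompson sampling is an $\varepsilon$-imitator for every schedule. The quantities (1) satisfy

$$
E_{2t}\le2E_t,\qquad \varepsilon_t\le\phi_t\le2^{(d-1)/2},\qquad E_T-1\le\Phi_T\le E_T^{(d+1)/2}. \tag{3}
$$

## 4 Imitation errors compound

### 4.1 A lower bound

Consider Example 1, and fix an integer $n_0$ and a number $b>0$. The first $n_0$ probes have type 1 and equal $e_1$. Later probes cycle through the types $j=2,\dots,d$, and the $k$th probe of type $j$ is $x_{j,k}e_1+e_j$. Let $\xi_{j,k}$ be a probe's reward minus its mean under $\theta^\dagger$. With bars denoting averages over the first $k$ probes of a type, set

$$
x_{j,1}=\frac{1/16+h_{j,0}}{b},\qquad
x_{j,k+1}=\bar x_{j,k}+\frac{\bar\xi_{j,k}\mathbf 1\{k\ge n_0\}+h_{j,k}}{b}. \tag{4}
$$

The perturbations $h_{j,k}$ are zero until Section 5. We call $x_{j,k+1}-h_{j,k}/b$ the probe's *target*.

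When past noise is positive, rule (4) raises the first coordinate. The next noise term tends to be below the past average, and the posterior attributes the drop to the first coordinate. The following lemma quantifies the effect.

**Lemma 1.** *For every $\alpha\in(0,1/20]$ there is $n_*(\alpha,d)$ with the following property. Let $n_0\ge n_*$ and $b\ge2/\alpha$, and put $\delta=e^{-n_0b^2/2}$. Let $h$ be deterministic with $\sum_{j,k}h_{j,k}^2\le1/n_0$. Then, with probability at least $\delta/2$ under $\theta^\dagger$, all targets lie in $[0,1/4]$ and, for all $N\ge dn_0$,*

$$
\mathbb P\big(\tilde\theta\notin(-\infty,0)^d\mid\text{first }N\text{ probes}\big)
\le2\big(\delta n^{-(d-1)/2}\big)^{1-9\alpha}+de^{-n/8},\qquad n=\lfloor N/d\rfloor .
$$

See Section A.1 for the proof. Let $p_t$ be the posterior mass outside $(-\infty,0)^d$. The teacher plays the uninformative action $0$ with probability $1-p_t$. Call period $t$ *quiet* if $p_t\log(4t^2)\le\varepsilon_t/2$.

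> **Algorithm 1: Probing imitator.** In each period $t$:
> 1. With probability $\varepsilon_t/4$, play the next probe.
> 2. Otherwise, if $t$ is quiet, play $0$ with probability $1-1/(4t^2)$.
> 3. In all remaining cases, sample from $\bar\pi_t$.

The next probe is computed by regarding every past nonzero action as a probe. If those actions do not follow the probe sequence, or the next probe is outside $\mathcal A$, step 1 plays $e_1$.

**Theorem 1.** *Consider Example 1. For every $\eta>0$ there is $c=c(d,\iota,\eta)>0$ such that, for every schedule and every $T$, some $\varepsilon$-imitator satisfies*

$$
\mathrm{Regret}(T,\pi,\theta^\dagger)\ge c\,T^{-\eta}\,\Phi_T .
$$

*If $\inf_t t^{-\eta}\varepsilon_tE_t^{(d-1)/2}>0$ for some $\eta>0$, then a single $\varepsilon$-imitator has regret $\Omega(T)$ as $T\to\infty$.*

See Section A.2 for the proof.

### 4.2 A matching upper bound

Let $\Delta_\theta$ be the smallest positive suboptimality gap of a vertex, or $\infty$ if all vertices are optimal.

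**Theorem 2.** *For every polytope $\mathcal A$ and $\rho>0$ there is $C=C(\mathcal A,\rho,\iota)$ such that, for every schedule, every $\varepsilon$-imitator, every $T$ and every $\|\theta\|\le\rho$,*

$$
\mathrm{Regret}(T,\pi,\theta)\le C(\log eT)^C\Big(\min\{\sqrt T,\,1/\Delta_\theta\}+\Phi_T\Big).
$$

*If the imitator plays only vertices, then $\Phi_T$ can be replaced by $E_T$.*

See Section B for the proof. Let $\mathsf R_T(\varepsilon)$ be the supremum of the regret over $\varepsilon$-imitators in Example 1, where $\Delta_{\theta^\dagger}=1$.

**Corollary 1.** *For fixed $d$ and $\iota$, we have $\mathsf R_T(\varepsilon)=\Phi_TT^{o(1)}$ uniformly over schedules. In particular:*

*(a) If $\varepsilon_t=\kappa t^{-\gamma}$ with fixed $\kappa\in(0,1]$ and $\gamma\in(0,1)$, then*

$$
\mathsf R_T(\varepsilon)=T^{\min\{1,\,(d+1)(1-\gamma)/2\}+o(1)} .
$$

*For $\gamma<\frac{d-1}{d+1}$, a single imitator has linear regret.*

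*(b) If $(\log eT)^2\le m\le T$, the supremum of $\mathsf R_T(\varepsilon)$ over schedules with $\sum_{t\le T}\varepsilon_t\le m$ is $\min\{T,m^{(d+1)/2}\}\,T^{o(1)}$.*

*(c) If $\varepsilon_t=\max\{\kappa,(1+\log t)/t\}$, then $\mathsf R_T(\varepsilon)=(1+\kappa T)\,T^{o(1)}$ uniformly over $\kappa\in(0,1]$.*

**Proof.** The first claim combines Theorems 1 and 2. In (a), we may take $\iota=\kappa(1-\gamma)$, and $\varepsilon_sE_s^{(d-1)/2}\asymp s^{(d+1)(1-\gamma)/2-1}$.

In (b), the upper bound follows from (3). For the lower bound, take $k=m/(\log eT)^2$ and $\varepsilon_t=\min\{1,k(1+\log t)/t\}$. Then $\varepsilon_s=1$ for $s\le k$, while $\varepsilon_s\ge k/s$ and $E_s\ge k$ for $s>k$. Hence $\Phi_T\ge T\phi_T\ge\min\{T,k^{(d+1)/2}\}$.

In (c), use $\phi_t\ge\varepsilon_t$ for the lower bound. For the upper bound, take $s=\min\{t,\lceil1/\kappa\rceil\}$ in (1). ⋄

By (b), the largest ratio of regret to total error is $T^{(d-1)/(d+1)+o(1)}$, attained at $m=T^{2/(d+1)}$. This gives the rate $\bar\varepsilon\,T^{2d/(d+1)}$ in the introduction. By (c), a constant error level does not compound. The damage comes from larger early errors, which make it cheap to suppress exploration later.

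For the next result, fix a randomized rule that maps each $a\in\mathcal A$ to a vertex with mean $a$.

**Corollary 2.** *Round the actions of an $\varepsilon$-imitator by this rule, and update the posterior on the rounded actions. Uniformly over $\|\theta\|\le\rho$, the resulting regret is $\tilde O\big(\min\{\sqrt T,1/\Delta_\theta\}+E_T\big)$.*

**Proof.** Rounding fixes every vertex, so it leaves $\bar\pi_t$ unchanged. By the data processing inequality it preserves (2). The last part of Theorem 2 now applies. ⋄

## 5 Regret bounds for a contextual bandit with two actions

Algorithm 1 plays actions that its teacher never plays. With continuous contexts this is unnecessary, because the imitator can wait for a suitable context.

Draw i.i.d. contexts as follows. Let $J$ be uniform on $\{1,\dots,d\}$, and let $X$ be independent and uniform on $[0,1/2]$. Set $S=e_1$ if $J=1$, and $S=Xe_1+e_J$ otherwise. The agent either abstains ($A_t=0$) or acts ($A_t=S_t$), with rewards and prior as before. Regret is measured against the best action in each context. As in [10], the divergence in (2) is averaged over the context.

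**Theorem 3.** *Consider this model at $\theta^\dagger$.*

*(a) Every $\varepsilon$-imitator has regret at most $C(\log eT)^C\Phi_T$, where $C=C(d,\iota)$. In particular, Thompson sampling has polylogarithmic regret, and errors $\varepsilon_t=\kappa t^{-\gamma}$ with $\kappa\in(0,1]$ and $\frac{d-1}{d+1}<\gamma<1$ give sublinear regret.*

*(b) If $d\ge3$, $\kappa\in(0,1]$ and $0<\gamma<\frac{d-1}{d+1}$, then some imitator with $\varepsilon_t=\kappa t^{-\gamma}$ has regret $\Omega(T)$.*

See Section C for the proof.

## 6 Discussion

In the models above, a vanishing imitation loss does not guarantee sublinear regret at a given parameter. The loss must decay at a rate that approaches $1/t$ as the dimension grows.

These results describe what a bound on the imitation loss can guarantee. Our imitators are built with knowledge of $\theta^\dagger$, and we do not claim that maximum likelihood training produces them. Our upper bounds require (2) on every history and updates in every period, and their logarithmic exponents grow with the number of vertices. We leave open the treatment of large batches and the removal of the $T^{o(1)}$ gap.

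## A Proof of the lower bound

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

### A.1 Proof of Lemma 1

**The design.** Under $\theta^\dagger$, the $\xi_{j,k}$ are i.i.d. standard normal. Fix a type $j\ge2$ and drop its index. Let

$$
Q_n=\sum_{k\le n}(x_k-\bar x_n)^2,\qquad P_n=\sum_{k\le n}(x_k-\bar x_n)(\xi_k-\bar\xi_n).
$$

Put $w_k=k/(k+1)$ and $u_k=\bar\xi_k\mathbf 1\{k\ge n_0\}+h_k$. The one-step updates for sample means and covariances give

$$
b\bar x_n=\frac1{16}+h_0+\sum_{k=1}^{n-1}\frac{u_k}{k+1},\qquad
b^2Q_n=\sum_{k=1}^{n-1}w_ku_k^2,\qquad
bP_n=\sum_{k=1}^{n-1}w_ku_k(\xi_{k+1}-\bar\xi_k).
$$

We claim that the following bounds hold with probability tending to one as $n_0\to\infty$, uniformly in $b$ and $h$:

$$
|b\bar x_n-\tfrac1{16}|\le\tfrac1{32}\quad(n\ge1),\qquad |\bar\xi_n|\le\tfrac1{32}\quad(n\ge n_0), \tag{5}
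$$

$$
\max\big\{|b^2Q_n-\log n|,\ |bP_n+\log n|\big\}\le\alpha\log n+\sqrt{n_0}\quad(n\ge n_0). \tag{6}
$$

For (5), note that $\sum_{k\ge n_0}\mathbb E|\bar\xi_k|/(k+1)\to0$, that $\sum_{k\ge0}|h_k|/(k+1)\le2n_0^{-1/2}$, and that $\bar\xi_n\to0$ almost surely.

For (6), let $U_n=\sum_{k<n}w_k\bar\xi_k^2$ and $U_n'=\sum_{k<n}w_k\bar\xi_k\xi_{k+1}$. We have $\mathbb EU_n=\log n+O(1)$. Since $\mathrm{Cov}(\bar\xi_k^2,\bar\xi_l^2)=2/\max(k,l)^2$, we also have $\mathrm{Var}\,U_n=O(\log n)$. Chebyshev's inequality and Borel–Cantelli along $n=\lceil e^{i^2}\rceil$, together with monotonicity, give $U_n/\log n\to1$ almost surely.

The $k$th increment of the martingale $U'$ has variance at most $1/k$, and $\sum_{k\ge2}1/(k\log^2k)<\infty$. Kronecker's lemma therefore gives $U_n'/\log n\to0$ almost surely. It follows that

$$
D=\sup_n\Big(|U_n-\log n|+|U_n'|-\tfrac\alpha2\log n\Big)
$$

is a finite random variable that does not depend on $n_0$, $b$ or $h$.

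If $h=0$, then $b^2Q_n=U_n-U_{n_0}$ and $bP_n=U'_n-U'_{n_0}-b^2Q_n$. The left side of (6) is then at most $\frac\alpha2\log n+2D+2\log n_0$. A general $h$ changes $b^2Q_n$ by at most

$$
2\|h\|\sqrt{U_n}+\|h\|^2\le n_0^{-1/2}(D+2\log n+2).
$$

It changes $bP_n$ by a partial sum of the variables $w_kh_k(\xi_{k+1}-\bar\xi_k)$. These are centered, uncorrelated and jointly Gaussian, with total variance at most $1/n_0$. By Kolmogorov's inequality, all their partial sums lie in $[-1,1]$ with probability at least $1-1/n_0$. This proves the claim.

Take $n_0$ large enough that (5) and (6) hold for all types $j\ge2$ with probability at least $1/2$. Independently, the average noise $\bar\xi_{(1)}$ of the type-1 probes lies in $[-b,-b+1]$ with probability at least $\sqrt{n_0/2\pi}\,\delta\ge\delta$. We work on the intersection of these events. By (5), every target lies in $[0,1/(8b)]\subset[0,1/4]$.

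**The posterior.** After $N$ probes, each type $j\ge2$ has been used $n_j\ge n\ge n_0$ times. Write $\bar x_{(j)},\bar\xi_{(j)},Q_{(j)},P_{(j)}$ for its statistics, and put $w_{(j)}=n_j/(n_j+1)$. Let $Z=1-\tilde\theta_1$. Up to a term that does not involve $\tilde\theta$, the residual sum of squares of type $j$ is

$$
Q_{(j)}Z^2+2P_{(j)}Z+n_j\big(\tilde\theta_j+1-\bar\xi_{(j)}-\bar x_{(j)}Z\big)^2 .
$$

Combining this with the prior gives

$$
\tilde\theta_j\mid Z\ \sim\ N\Big(w_{(j)}\big(-1+\bar\xi_{(j)}+\bar x_{(j)}Z\big),\ \frac1{n_j+1}\Big). \tag{7}
$$

Integrating out $\tilde\theta_2,\dots,\tilde\theta_d$ gives $Z\sim N(\nu,1/\tau)$, where

$$
\tau=1+n_0+\sum_{j\ge2}\big(Q_{(j)}+w_{(j)}\bar x_{(j)}^2\big),\qquad
\tau\nu=1-n_0\bar\xi_{(1)}+\sum_{j\ge2}\big(-P_{(j)}+w_{(j)}\bar x_{(j)}(1-\bar\xi_{(j)})\big).
$$

Let $L=n_0b^2+\sum_{j\ge2}\log n_j$. By (5) and (6), both $|b^2\tau-L|$ and $|b\tau\nu-L|$ are at most

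$$
b^2+n_0b+d(\sqrt{n_0}+1)+\alpha\sum_{j\ge2}\log n_j\le\alpha L .
$$

The last inequality holds for large $n_0$ because $b\ge2/\alpha$. Hence $|\nu/b-1|\le3\alpha$, so $\nu$ lies in $(1,2b]$ at distance at least $(1-4\alpha)b$ from both endpoints. Therefore

$$
\mathbb P\big(Z\notin(1,2b]\big)\le2e^{-(1-\alpha)(1-4\alpha)^2L/2}\le2\big(\delta n^{-(d-1)/2}\big)^{1-9\alpha}.
$$

If $Z\in(1,2b]$, then $\tilde\theta_1<0$, and the mean in (7) is at most $-\frac{25}{32}w_{(j)}\le-\frac12$. Each event $\tilde\theta_j\ge0$ then has conditional probability at most $e^{-n/8}$. A union bound completes the proof. ⋄

### A.2 Proof of Theorem 1

**Imitation error.** Let $\pi_t'$ be the policy in steps 2 and 3 of Algorithm 1. In a quiet period, $\pi'_t(0)\ge\bar\pi_t(0)$ and $\pi_t'\ge\bar\pi_t/(4t^2)$, so

$$
D_{\rm kl}(\bar\pi_t\|\pi_t')\le p_t\log(4t^2)\le\varepsilon_t/2 .
$$

In other periods this divergence is zero. Step 1 adds at most $-\log(1-\varepsilon_t/4)\le\varepsilon_t/2$. Thus (2) holds.

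**The trap.** We argue for a general probing probability $\lambda\varepsilon_t$ with $\lambda\le1/4$, since Section C needs this. Generate the process from independent probe coins $B_t\sim\mathrm{Bernoulli}(\lambda\varepsilon_t)$, escape coins $B_t'\sim\mathrm{Bernoulli}(1/(4t^2))$ and noise arrays $(\xi_{j,k})$. Step 2 plays $0$ when $B'_t=0$. Let $N_t=\sum_{s<t}B_s$.

The process $\exp(-N_t+\frac\lambda2\sum_{s<t}\varepsilon_s)$ is a supermartingale. So with probability at least $1/2$, we have $N_t\ge\lambda E_t/2-2$ for all $t$. This event is increasing in the coins. Its probability thus remains at least $1/2$ given $B_1=\dots=B_{dn_0}=1$, an event of probability at least $(\lambda\iota)^{dn_0}/(dn_0)!$. On both events, every $t>dn_0$ has $N_t\ge dn_0\ge2$ and hence $N_t\ge\lambda E_t/4$. Therefore

$$
\lfloor N_t/d\rfloor\ge k_t:=\max\{n_0,\ \lambda E_t/(8d)\}\qquad(t>dn_0). \tag{8}
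$$

All escape coins are zero with probability at least $1-\pi^2/24>1/2$. Let $\mathcal T$ be the intersection of these three events with the event of Lemma 1. Then $\mathbb P(\mathcal T)\ge c_0\delta$, where $c_0>0$ depends only on $d,\iota,\lambda,n_0$.

Suppose that

$$
2\big(\delta k_s^{-(d-1)/2}\big)^{1-9\alpha}+de^{-k_s/8}\le\frac{\varepsilon_s}{2\log(4s^2)}\qquad\text{for all }s\le t. \tag{9}
$$

On $\mathcal T$, the first $dn_0$ actions are probes, and playing $0$ leaves the posterior unchanged. By induction, using Lemma 1 and (8), every period in $(dn_0,t]$ is quiet and its action is $0$ or a probe of type at least 2. Each such action has regret at least 1.

**Choice of parameters.** We may assume $\eta<1$. Take $\lambda=1/4$ and $\alpha=\eta/36$. We have $E_s\ge\frac\iota2\log^2s$ and $\varepsilon_s\ge\iota/s$. So we can fix $n_0=n_0(d,\iota,\eta)\ge n_*$ such that the second term in (9) is at most half of the right side for every $s$.

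If $\delta\le c_1s^{-\eta}\varepsilon_sE_s^{(d-1)/2}$, the first term in (9) is at most

$$
2\big(c_1(32d)^{(d-1)/2}s^{-\eta}\varepsilon_s\big)^{1-\eta/4}
\le2\big(c_1(32d)^{(d-1)/2}\big)^{1-\eta/4}\iota^{-\eta/4}\,s^{-\eta/2}\varepsilon_s .
$$

For small $c_1=c_1(d,\iota,\eta)$, this is also at most half of the right side.

Let $t\le T$ maximize $t\phi_t$, so that $\Phi_T\le t\phi_t\log eT$. Choose $b$ so that $\delta=c_1t^{-\eta}\phi_t$. By (3), decreasing $c_1$ ensures $b\ge2/\alpha$. Then (9) holds, and the regret is at least $c_0\delta(t-dn_0)$.

If $t>2dn_0$, this is at least $cT^{-\eta}\Phi_T/\log eT$. If $t\le2dn_0$, then $t\phi_t$ is bounded. Thompson sampling itself then gives the same lower bound, since its first-period regret is at least $1/2$. Running the argument with $\eta/2$ absorbs the logarithm.

For the last assertion, take $\delta=c_1\inf_s s^{-\eta}\varepsilon_sE_s^{(d-1)/2}$. Then (9) holds for all $t$. ⋄

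## B Proof of Theorem 2

Assume $T\ge2$. We write $x\lesssim y$ if $x\le C(\log eT)^Cy$, where $C$ depends only on $\mathcal A,\rho,\iota$ and may change between occurrences. Let $a^\star$ be an optimal vertex. Put $\sigma_t(a)=\|a\|_{V_t^{-1}}$ and $\sigma_t=\sigma_t(a^\star)$. The sequence $\sigma_t$ is nonincreasing and at most $\|a^\star\|$. Let $q_t=\mathbb E[\sigma_t(A_t)^2\mid H_t]$.

### B.1 Preliminaries

Squared Hellinger distance is at most the KL divergence [16, Lemma 2.4]. Hence $(\sqrt{\pi_t(F)}-\sqrt{\bar\pi_t(F)})^2\le\varepsilon_t$ for every event $F$, and

$$
\pi_t(F)\le2\bar\pi_t(F)+2\varepsilon_t,\qquad \bar\pi_t(F)\le2\pi_t(F)+2\varepsilon_t. \tag{10}
$$

We use two results from [1, Theorem 1 and Lemma 11]. Suppose each $x_s$ is chosen before $\xi_s$ is drawn, and let $G_t=I+\sum_{s<t}x_sx_s^\top$. First, with probability at least $1-1/T$,

$$
\Big\|\sum_{s<t}x_s\xi_s\Big\|^2_{G_t^{-1}}\le\log\det G_t+2\log T\quad\text{for all }t.
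$$

Second, $\sum_{s<t}\min\{1,\|x_s\|^2_{G_s^{-1}}\}\le2\log\det G_t$ always.

Also, let $X_s\in[0,1]$ be adapted with conditional means $\hat X_s$. Both $\exp\sum(X_s-2\hat X_s)$ and $\exp\sum(\hat X_s/2-X_s)$ are supermartingales. So with probability at least $1-2/T$, each partial sum of either sequence is at most twice that of the other plus $2\log T$.

Let $m_t$ count the periods $s<t$ with $A_s\notin\mathcal V$. Let $V_t^{\rm off}$ and $W_t^{\rm off}$ be the sums of $A_sA_s^\top$ and $A_s\xi_s$ over these periods. By (10), $\pi_t(\mathcal A\setminus\mathcal V)\le2\varepsilon_t$. The facts above give $\beta=C\sqrt{\log eT}\ge2$ and an event $\mathcal G$ of probability $1-O(1/T)$ on which, for all $t\le T$,

$$
\|\mu_t-\theta\|_{V_t}\le\beta,\qquad
\|W_t^{\rm off}\|_{(I+V_t^{\rm off})^{-1}}\le\beta,\qquad
\sum_{s\le T}q_s\lesssim1,\qquad m_t\lesssim E_t. \tag{11}
$$

Call a posterior draw *typical* if $\|\tilde\theta-\mu_t\|_{V_t}\le\beta$. We take $\beta$ large enough that this has probability at least $1-1/T$.

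### B.2 Underestimation of the optimal action

Suppose $a^\star\ne0$, and let $z_t=\langle\theta-\mu_t,a^\star\rangle/\sigma_t$.

**Lemma 2.** *There are a random variable $Y\ge1$ with $\mathbb P(Y\ge y)\le1/y$ and a deterministic $1\le\Gamma\lesssim1$ such that, on $\mathcal G$ and for all $t\le T$,*

$$
e^{z_t^2/2}\lesssim Y\big(1+\sigma_tE_t^{(d-1)/2}\big).
$$

*If $\Gamma\sigma_t^2E_t\le1$, or if only vertices are played, then $e^{z_t^2/2}\lesssim Y$.*

**Proof.** Let $n_v$ be the number of plays of vertex $v$ before $t$, and let $W_v$ be the sum of their noise terms. Define

$$
\ell^v_t(x)=xW_v-\tfrac12n_vx^2,\qquad
\ell_t^{\rm off}(g)=\langle g,W_t^{\rm off}\rangle-\tfrac12\|g\|^2_{V_t^{\rm off}} .
$$

Take $g=-(z_t/\sigma_t)V_t^{-1}a^\star$. On $\mathcal G$, we have $\|g\|\le\|g\|_{V_t}=|z_t|\le\beta$ and $|\langle g,a^\star\rangle|\le\beta\sigma_t$. Since $V_t(\mu_t-\theta)=\sum_{s<t}A_s\xi_s-\theta$,

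$$
\frac{z_t^2}{2}=\langle g,V_t(\mu_t-\theta)\rangle-\frac{\|g\|_{V_t}^2}{2}
\le\frac{\rho^2}{2}+\ell_t^{\rm off}(g)+\sum_{v\in\mathcal V}\ell^v_t(\langle g,v\rangle). \tag{12}
$$

*Mixtures.* Let $\omega_1$ be the probability density proportional to $(|x|+1/T)^{-1}$ on $|x|\le1+\beta\max_v\|v\|$. Let $\omega_2$ be the probability density proportional to

$$
\big(|\langle g',a^\star\rangle|+1/T\big)^{-1}\big(\|g'\|+1/T\big)^{-1}\quad\text{on }\|g'\|\le3\beta .
$$

Both normalizing integrals are $\lesssim1$. For the second, bound $\|g'\|$ below by the absolute value of one coordinate orthogonal to $a^\star$, and integrate coordinatewise.

Put $Z_t^v=\int e^{\ell_t^v}\omega_1$ and $Z_t^{\rm off}=\int e^{\ell_t^{\rm off}}\omega_2$. Each observation changes only one of these martingales, so

$$
Z_t=\tfrac12(1+Z_t^{\rm off})\prod_{v\in\mathcal V}Z_t^v
$$

is a martingale with $Z_1=1$. We take $Y=\max_{t\le T}Z_t$.

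We bound the mixtures below as follows. Let $f$ be a quadratic with Hessian $-B$, and let $\mathcal N=-\mathcal N$ be a set on which $\|k\|_B^2\le C$. Then Jensen's inequality gives

$$
\int_{x+\mathcal N}e^f\ge\mathrm{vol}(\mathcal N)\,e^{f(x)-C/2}. \tag{13}
$$

*Vertex plays.* For $x=\langle g,v\rangle$, we have $(1+n_v)x^2\lesssim1$. Apply (13) with the interval $\mathcal N$ of radius $(1+n_v)^{-1/2}$. On $x+\mathcal N$ we have $\omega_1\gtrsim\sqrt{1+n_v}$, so

$$
e^{\ell_t^v(\langle g,v\rangle)}\lesssim Z_t^v. \tag{14}
$$

*Other plays, first bound.* Let $r=(m_t+E_t)^{-1/2}$, so that $E_t^{-1/2}\lesssim r\le E_t^{-1/2}$. Take

$$
\mathcal N=\{xg+k:\ |x|\le1/\beta,\ \|k\|\le r\}.
$$

The $V_t^{\rm off}$-seminorm is bounded by a constant on $\mathcal N$, and $\mathrm{vol}(\mathcal N)\gtrsim(\|g\|+r)r^{d-1}$. The set $g+\mathcal N$ lies in the ball of radius $3\beta$, and there $\omega_2\gtrsim(\sigma_t+r)^{-1}(\|g\|+r)^{-1}$. By (13),

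$$
e^{\ell_t^{\rm off}(g)}\lesssim Z_t^{\rm off}\,\big(\sigma_t+E_t^{-1/2}\big)E_t^{(d-1)/2}. \tag{15}
$$

*Other plays, second bound.* Write $g=-z_t\sigma_ty$. The vector $y=V_t^{-1}a^\star/\sigma_t^2$ minimizes $\|\cdot\|_{V_t}$ on the hyperplane $\langle a^\star,\cdot\rangle=1$. We claim that this hyperplane contains a point $y_0$ with $\|y_0\|\le C$ and $|\langle v,y_0\rangle|\le|\langle v,y\rangle|$ for all $v\in\mathcal V$. This is a form of the boundedness of scaled projections [15].

To see it, cover the hyperplane by the finitely many closed polyhedra on which each $\langle v,\cdot\rangle$ has a prescribed weak sign. Each is the sum of a fixed bounded polytope and its recession cone. Write $y=y_0+k$ accordingly. For every $v$, the numbers $\langle v,y_0\rangle$ and $\langle v,k\rangle$ have the same weak sign, which proves the claim.

Let $B=I+V_t^{\rm off}$, so that $V_t=B+\sum_vn_vvv^\top$. Since $\|y\|_{V_t}\le\|y_0\|_{V_t}$, the claim gives $\|y\|_B^2\le\|y_0\|_B^2\le C(1+m_t)$. By (11), for some deterministic $1\le\Gamma\lesssim1$,

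$$
\ell_t^{\rm off}(g)\le\beta\|g\|_B\le\beta^2\sigma_t\|y\|_B\le\sqrt{\Gamma\sigma_t^2E_t}. \tag{16}
$$

If $\Gamma\sigma_t^2E_t\le1$, combine (12), (14) and (16). Otherwise $E_t^{-1/2}\lesssim\sigma_t$, and we combine (12), (14) and (15). If only vertices are played, then $\ell_t^{\rm off}=0$, so (12) and (14) suffice. ⋄

### B.3 Learning the optimal value

**Lemma 3.** *On $\mathcal G$, for $2\le t\le T$,*

$$
\sigma_t\lesssim\sqrt{Y/t}+Y\phi_{\lfloor t/2\rfloor}.
$$

*If only vertices are played, then $\phi$ can be replaced by $\varepsilon$.*

**Proof.** If $a^\star=0$, then $\sigma_t=0$ and we take $Y=1$. Otherwise, consider a typical draw in period $u$ with $\langle\tilde\theta-\theta,a^\star\rangle\ge\sigma_u/\beta$. Its maximizer satisfies

$$
2\beta\sigma_u(\bar A_u)\ge\langle\tilde\theta-\theta,\bar A_u\rangle\ge\langle\tilde\theta-\theta,a^\star\rangle\ge\sigma_u/\beta .
$$

So $\bar A_u$ lies in $F_u=\{a:\sigma_u(a)\ge\sigma_u/(2\beta^2)\}$.

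The variable $\langle\tilde\theta-\theta,a^\star\rangle/\sigma_u$ has law $N(-z_u,1)$, and $|z_u|\le\beta$. It therefore lies in $[1/\beta,2/\beta]$ with probability $\gtrsim e^{-z_u^2/2}$. Using (10), the bound $1/T\le\varepsilon_u/\iota$ and Markov's inequality,

$$
e^{-z_u^2/2}\lesssim\bar\pi_u(F_u)+1/T\lesssim\pi_u(F_u)+\varepsilon_u\lesssim q_u/\sigma_u^2+\varepsilon_u. \tag{17}
$$

By (11), each window $(s,2s]$ with $2s\le T$ contains a period $u$ with $q_u\lesssim1/s$. Put $M_s=E_s^{(d-1)/2}$. Lemma 2, (17) and (3) give a deterministic $\Lambda$ with $2\Gamma\le\Lambda\lesssim1$ such that, in this period,

$$
1\le\Lambda Y(1+\sigma_uM_s)\Big(\frac1{s\sigma_u^2}+\varepsilon_s\Big), \tag{18}
$$

$$
1\le\Lambda Y\Big(\frac1{s\sigma_u^2}+\varepsilon_s\Big)\quad\text{if }\Lambda\sigma_u^2E_s\le1\text{ or only vertices are played}. \tag{19}
$$

If only vertices are played, take $s=\lfloor t/2\rfloor$ in (19). Either $\sigma_t^2\le2\Lambda Y/s$, or $\Lambda Y\varepsilon_s\ge1/2$ and so $\sigma_t\le\|a^\star\|\lesssim Y\varepsilon_s$. This proves the second assertion.

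For the first, choose $s\le t/2$ with $\phi:=\phi_{\lfloor t/2\rfloor}=\varepsilon_sM_s$. We may assume $\Lambda Y(1+\|a^\star\|)\phi\le1/2$, since otherwise $\sigma_t\lesssim Y\phi$. Then (18) gives $s\sigma_u^2\le2\Lambda Y(1+\sigma_uM_s)$, so

$$
\sigma_t\le\sigma_{2s}\le\max\big\{2\sqrt{\Lambda Y/s},\ 4\Lambda YM_s/s\big\}.
$$

Since $M_s/s\le\phi/\iota$, we are done if the second term is the larger. We are also done if $s<8\Lambda^2YE_s$, because then $\sqrt{\Lambda Y/s}\lesssim Y\sqrt{E_s}/s\le YM_s/s$. In the remaining case,

$$
\sigma_{2s}^2\le4\Lambda Y/s,\qquad 8\Lambda^2YE_s\le s,\qquad \Lambda Y\varepsilon_s\le1/2. \tag{20}
$$

If $4s\le t$, these three inequalities pass from $s$ to $2s$. The last two do so because $E_{2s}\le2E_s$ and $\varepsilon_{2s}\le\varepsilon_s$. For the first, every $u\in(2s,4s]$ has

$$
\Lambda\sigma_u^2E_{2s}\le8\Lambda^2YE_s/s\le1,
$$

so (19) applies to that window and gives $\sigma_{4s}^2\le\Lambda Y/s$. Doubling until $2s\le t<4s$, we obtain $\sigma_t^2\le16\Lambda Y/t$ from (20). ⋄

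### B.4 Summing the regret

When $\|\mu_t-\theta\|_{V_t}\le\beta$, a typical draw selects a vertex $a$ with

$$
\langle\theta,a^\star-a\rangle\le\langle\theta-\tilde\theta,a^\star-a\rangle\le4\beta\max\{\sigma_t,\sigma_t(a)\}. \tag{21}
$$

By (10), $A_t$ is then a vertex whose gap obeys this bound, except with conditional probability at most $2/T+2\varepsilon_t$. For any $r>0$, the gap of such a vertex is at most

$$
4\beta\Big(r\,\mathbf 1\{4\beta r\ge\Delta_\theta\}+\sigma_t(a)^2/r+\sigma_t\mathbf 1\{\sigma_t>r\}\Big).
$$

We always have $\sum_{t\le T}\sigma_t(A_t)^2\lesssim1$. On $\mathcal G$ and for $t\ge2$, Lemma 3 gives

$$
\sigma_t\mathbf 1\{\sigma_t>r\}\lesssim Y\Big(\frac1{tr}+\phi_{\lfloor t/2\rfloor}\Big).
$$

The complement of $\mathcal G\cap\{Y\le T\}$ has probability $O(1/T)$, and $\mathbb E[Y\mathbf 1\{Y\le T\}]\le\log eT$. Summing over $t$,

$$
\mathrm{Regret}(T,\pi,\theta)\lesssim Tr\,\mathbf 1\{4\beta r\ge\Delta_\theta\}+1/r+E_T+\Phi_T .
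$$

Take the better of $r=T^{-1/2}$ and $r=\min\{1,\Delta_\theta\}/(8\beta)$, and note that $1\le E_T\lesssim\Phi_T$. If only vertices are played, the second part of Lemma 3 replaces $\Phi_T$ by $E_T$. ⋄

## C Proof of Theorem 3

**Part (a).** Follow Section B with $\mathcal V=\{0,e_1\}$ and $a^\star=e_1$. Regard $\pi_t$ and $\bar\pi_t$ as joint laws of the context and the action, so that (10) holds. The proof of Lemma 2 uses only (11), the finiteness of $\mathcal V$ and the boundedness of the actions. Three other steps change.

1. *The bound on $m_t$.* An action outside $\mathcal V$ has mean reward at most $-1/2$. When $\|\mu_t-\theta^\dagger\|_{V_t}\le\beta$, a typical draw prefers it to abstaining only if $2\beta\sigma_t(\bar A_t)\ge1/2$. By (10) and Markov's inequality, $\pi_t(A_t\notin\mathcal V)\le16\beta^2q_t+2/T+2\varepsilon_t$. Since $\sum_tq_t\lesssim1$, the comparison of partial sums in Section B.1 again gives $m_t\lesssim E_t$.
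2. *Inequality (17).* We apply the same argument on the event $S_u=e_1$, which costs a factor $1/d$.
3. *Inequality (21).* In every context the optimal action is $0$ or $e_1$, so the gap bound still holds. Every positive gap is at least $1/2$. Section B.4 therefore applies to all actions, with $1/2$ in place of $\Delta_\theta$.

The remaining assertions follow from (3) and the calculation in Corollary 1(a).

**Part (b).** Increasing $\gamma$ only tightens (2). Since $d\ge3$, we may assume $\frac13<\gamma<\frac{d-1}{d+1}$. Choose $\alpha\le1/20$ with

$$
\gamma':=(1-9\alpha)(1-\gamma)(d-1)/2>\gamma .
$$

Put $b=2/\alpha$ and $\lambda=n_0^{-2}$, where $n_0\ge n_*$ is large enough that $d\lambda\le1/4$. Replace step 1 of Algorithm 1 by the following rule.

- If the next probe has type 1 and $S_t=e_1$, act with probability $d\lambda\varepsilon_t$.
- If it has type $j\ge2$ and target $x\in[0,1/4]$, act with probability $1/2$ when $J=j$ and $X\in[x,x+d\lambda\varepsilon_t]$.

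Skip this step if the types of the past nonzero actions do not follow the probe sequence, or if the target is outside $[0,1/4]$.

In either case above, a probe occurs with probability exactly $\lambda\varepsilon_t$. The probing probability $f(S)$ in any context is at most $1/2$. Step 1 therefore adds at most

$$
\mathbb E[-\log(1-f(S))]\le2\lambda\varepsilon_t\le\varepsilon_t/2
$$

to the divergence. The contexts are nonnegative, so the teacher acts with probability at most $p_t$ in every context. Steps 2 and 3 thus cost at most $\varepsilon_t/2$ as before, and (2) holds.

Given the past and the occurrence of a probe of type at least 2, the overshoot $X-x$ is uniform on $[0,d\lambda\varepsilon_t]$. We can therefore generate the probe coins and overshoots in advance, independently of the noise arrays, and draw each context from its conditional law. Given the coins and overshoots, the probes follow (4) with deterministic perturbations satisfying

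$$
\sum_{j,k}h_{j,k}^2\le(bd\lambda)^2\sum_tB_t\varepsilon_t^2 .
$$

Condition on $B_1=\dots=B_{dn_0}=1$. By Markov's inequality, with probability at least $3/4$,

$$
\sum_tB_t\varepsilon_t^2\le dn_0+4\sum_t\varepsilon_t^3,
$$

which is finite because $\gamma>1/3$. For large $n_0$, this implies $\sum_{j,k}h_{j,k}^2\le1/n_0$. This bound and (8) hold together with conditional probability at least $1/4$. Applying Lemma 1 conditionally on the coins and overshoots shows that the trap event $\mathcal T$ has positive probability.

It remains to check (9) for all $s$. Since $E_s\ge\kappa s^{1-\gamma}$, its first term is at most

$$
2\Big(e^{-n_0b^2/2}\,(8dn_0^2/\kappa)^{(d-1)/2}\Big)^{1-9\alpha}s^{-\gamma'},
$$

and the coefficient tends to zero as $n_0\to\infty$. For its second term, a weighted geometric mean of the two entries in (8) gives $k_s\ge(\kappa n_0s^{1-\gamma}/(8d))^{1/4}$. Hence (9) holds for all $s$ once $n_0$ is large.

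On $\mathcal T$, the imitator therefore abstains whenever $t>dn_0$ and $S_t=e_1$, and each such period has regret 1. These periods almost surely have limiting frequency $1/d$. By Fatou's lemma,

$$
\liminf_{T\to\infty}\frac{\mathrm{Regret}(T,\pi,\theta^\dagger)}{T}\ge\frac{\mathbb P(\mathcal T)}{d}>0. \qquad ⋄
$$
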